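# KEEL: Planning and Learning with Delayed Rewards from Polylogarithmically Many Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a reward delay of $T$ steps makes a finite Markov decision process (MDP) expensive to solve. The *stake* of a state is the difference between its largest and smallest optimal Q-value. We introduce KEEL, a return decomposition method that resets to visited states. If the sorted stakes of every episode are bounded by a summable sequence, then KEEL estimates optimal Q-values to any fixed accuracy from a number of rollouts that is polylogarithmic in $T$. It needs no function approximator, no coverage condition, and no bound on the number of states. Given a class $\Pi$ that contains an optimal policy, it learns a near-optimal policy at an additional cost nearly linear in $\log|\Pi|$.

The transition is sharp. If the $j$th largest stake is at most $j^{-\alpha}$, then the cost is polylogarithmic in $T$ for every $\alpha>1$ and exponential for every $\alpha\le1$. With $k$ nonzero stakes per episode, planning to a small fixed accuracy costs $(\log T)^{\Theta(k)}$ rollouts. Without resets, a single nonzero stake already forces exponential cost.

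## 1 Introduction

In many tasks an episode is long, the reward arrives at its end, and only a few decisions matter much. RUDDER [2] exploits this by moving the reward to key events. Its optimal return decomposition pays the differences of consecutive Q-values. On two artificial tasks, RUDDER was exponentially faster than temporal difference learning (TD), Monte Carlo (MC), and Monte Carlo Tree Search (MCTS). However, its theory describes a decomposition that is already available and belongs to one fixed policy. It leaves open whether having few key events is itself enough to make *optimal* behavior cheap to find.

Existing guarantees do not answer this question. Sparse sampling is independent of the number of states but exponential in the horizon [12]. MCTS and its refinements [13, 7] save work by discarding bad actions, which helps little when nearly all actions are equally good. Limited discrepancy search [8] and nested rollouts [4] pay a factor of order $T$ for each level of correction. The effective horizon [15] gives bounds polynomial in $T$ when a few steps of value iteration suffice. Bounds that are logarithmic in the horizon, or free of it, are known for tabular MDPs, where they grow with the number of states [21, 22]. With resets, a realizable value class and a coverage condition give polynomial bounds [19], whereas a realizable policy class does not suffice [14].

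Other methods look backward for the steps that changed the expected return. VinePPO estimates intermediate values by rollouts [11], and RREDCoT approximates them to avoid this cost [9]. OmegaPRM [18] and Pivotal Token Search [1] locate changes of value by bisection. Samanta et al. analyze policy improvement with an oracle that supplies improvable states [20]. All of these use values of the current policy. A decision can be invisible in such values, because it may pay off only if later decisions are also corrected.

We propose KEEL ("Key-Event EvaLuation"), which decomposes optimal values. It writes the gain from acting well as a sparse reward collected by a fixed random policy. It computes this reward in a number of iterations independent of the delay, and it sums the reward without examining most time steps. We use four known ideas: impulse control as iterated optimal stopping [3], projection methods for variational inequalities [16], particle resampling [6], and the halving algorithm [17]. Chen and Goldberg [5] earlier obtained a horizon-independent nesting depth for optimal stopping, by an expansion that evaluates every step of a path. To our knowledge, the sampler, the resulting upper bounds, and the lower bounds below are new.

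## 2 Rollout Complexity of MDPs with Delayed Reward

We consider a finite MDP with $A$ actions, time-aware states, and start state $s_0$. All states are reachable. After $T$ decisions, the terminal state reveals the return $Y\in[0,1]$. Immediate rewards can be accumulated in the state [2]. A *node* is a state or a state-action pair. The value functions $v^\pi$ and $v^*$ are defined on nodes, so $v^*(s,a)$ is the optimal Q-value. We set $L=\lceil\log_2 2T\rceil$.

A *rollout* starts at any state seen before and runs to the end with actions chosen by the method. A method *without resets* always starts at $s_0$. A rollout takes at most $T$ environment steps. We consider two problems.

- *Planning:* estimate $v^*(x)$ at a given node $x$. Two such estimates give the reward that RUDDER's optimal decomposition, taken for an optimal policy, assigns to a step.
- *Learning:* given a finite class $\Pi$ of deterministic policies, one of which is optimal in every state, return a near-optimal policy that can be executed without further rollouts.

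**Stakes and Profiles.** The stake of a nonterminal state is
$$\kappa(s)=\max_a v^*(s,a)-\min_a v^*(s,a).$$
Its maximum over states is the action variation of [10]. An MDP has *profile* $w_1\ge w_2\ge\dots\ge0$ if, in every possible episode, the $j$th largest stake is at most $w_j$. The times of the large stakes are unknown and may depend on chance and on earlier actions. We define
$$\tau_k=\sum_{j\ge1}\min(w_j,w_{k+1}). \tag{1}$$
If $w$ is summable, then $\tau_k\to0$ by dominated convergence. If $w_{k+1}=0$, then $\tau_k=0$.

**Diffuse Stakes or Missing Resets Make Delay Exponentially Costly.** The first theorem holds although the stakes of each episode sum to at most one.

**Theorem 1.** *Let $T$ be a multiple of 8 and $N_0=\lfloor e^{T/8}\rfloor$. Consider MDPs with two actions and horizon at most $T+1$, in either of two settings:*

*(I) resets are allowed, and all stakes are at most $1/T$;*

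*(II) resets are not allowed, and each episode has at most one nonzero stake.*

*With at most $N_0/4-1$ rollouts, no planner has error at most $1/20$ with probability $2/3$ on all these MDPs. With the same budget, and for some class of size $N_0$, every learner has expected suboptimality at least $1/16$ on one of them.*

Appendix A1.1 contains the proof. Setting (II) includes TD, MC, and RUDDER when they are trained on whole episodes. With resets, each key decision can still cost a planner a factor $\log T$.

**Theorem 2.** *Fix $k\ge1$ and let $T=kh$ with $h$ sufficiently large. Suppose a planner has error below $2^{-k-1}$ with probability $2/3$ on all two-action MDPs with at most $k$ nonzero stakes per episode. Then its budget is at least $\lfloor\frac12\log_2h\rfloor^k$ rollouts.*

Appendix A1.2 contains the proof.

## 3 Return Decomposition for Optimal Values

Let $\rho$ be a known base policy with $\rho(a\mid s)\ge\lambda>0$, for example the uniform policy. Let $V_k(x)$ be the largest expected return from $x$ of an agent that follows $\rho$ but may override it at most $k$ times. The agent chooses the times adaptively, before $\rho$ draws its action. The next theorem estimates $V_k$ in every MDP.

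**Theorem 3.** *For all $k,\lambda,\varepsilon$ there is a constant $C$ such that, in every MDP and at every node $x$, KEEL estimates $V_k(x)$ within $\varepsilon$, with probability at least $1-\beta$, from at most*
$$C\,L^{24k}\ln(2/\beta)$$
*rollouts. If the MDP has profile $w$, then $0\le v^*(x)-V_k(x)\le\tau_k$.*

Appendix A3.1 contains the proof. Estimates of $v^*$ certify that an action is a mistake, which leads to a learning guarantee.

**Theorem 4.** *For every summable profile $w$, every $A$, and every $\varepsilon\in(0,1)$ there are constants $C$ and $k$ with the following property. Suppose the MDP has profile $w$ and $\Pi$ contains a policy that is optimal in every state. Then, with probability at least $1-\beta$, KEEL returns an $\varepsilon$-optimal policy after at most*
$$C\,L^{24(k+1)}\,\Lambda\ln^2(2\Lambda/\beta)$$
*rollouts, where $\Lambda=1+\ln|\Pi|$.*

Appendix A3.2 contains the proof and the choice of $k$. Stakes of at most $1/T$ obey the profile $1/j$, so the four theorems combine as follows.

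**Corollary 1.** *Fix $A\ge2$.*

*(I) For the profile $w_j=j^{-\alpha}$ with $\alpha>1$, planning and learning to any fixed accuracy cost polylogarithmically many rollouts in $T$, apart from the factor for $\Pi$. For $\alpha\le1$, both cost $e^{\Omega(T)}$ rollouts at constant accuracy, even with $\ln|\Pi|\le T$.*

*(II) For fixed $k$ and fixed $\varepsilon<2^{-k-1}$, planning with at most $k$ nonzero stakes per episode costs $(\log T)^{\Theta(k)}$ rollouts.*

**KEEL: Key-Event Evaluation.** KEEL has three parts.

**(I) Redistributing the gain of control.** We charge a small fee $\delta$ per override and let $v_j$ be the best value with at most $j$ overrides. Let $Gc(x)$ be the expected sum of a state reward $c$ from $x$ onward under $\rho$. Then
$$v_j=v^\rho+Gc^* \tag{2}$$
for a reward $c^*\ge0$ that vanishes unless the actions differ by more than $\delta$ under $v_{j-1}$. A projected iteration finds $c^*$ at a rate independent of $T$.

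**(II) Sampling jumps.** To evaluate $G$, we sample the jumps of $v_{j-1}$ with correct weights. Plain bisection misses an excursion that begins and ends between two probes. We therefore regrow episodes from probed nodes and correct for the probability of probing them. The sampler needs $v_{j-1}$ only to constant accuracy. Hence each override adds one fixed power of $L$ to the cost.

**(III) Eliminating policies.** For learning, we follow the plurality vote of the remaining policies with a little exploration. The sampler, now guided by $v^*$, finds a mistake. All policies that make this mistake are removed.

## 4 Artificial Tasks

Three tasks with actions $\{0,1\}$ establish the lower bounds. In each, the state is the full history.

**Password:** There is a secret $z\in\{0,1\}^T$. If the actions differ from $z$ in $d$ places, the return is Bernoulli with mean $1-\min(d,T/8)/T$. Playing $z_t$ at time $t$ is optimal in every state, and all stakes are at most $1/T$.

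**Inspection:** An extra first step draws a uniform label from $\{1,\dots,N_0^2\}$. An unknown map assigns to each label one of the $T$ following steps for inspection. The return is 0 if the inspected action differs from $z$ and fewer than $T/8$ differences precede it. Otherwise the return is 1. Before the inspection all optimal Q-values equal 1, and afterward the return is fixed. Thus only the inspected state can have a nonzero stake, and playing $z$ is optimal in every state.

**Skill or Luck:** Every transition appends a uniform label from a large set of even size. A *block of level $j$* is a state at time $(k-j)h$. Its *children* are the blocks of level $j-1$ that extend it. Every block has a hidden type in $\{0,1\}$, and the return is the type of the terminal block.

A block of positive level also has a hidden time among its next $h$ steps. The transition at that time sets the type of the next block:

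- In a block of type 1, the next type is 1 exactly if the agent takes a secret action assigned to the current state.
- In a block of type 0, the next type is 1 exactly if the new label lies in a secret half of the label set, assigned to the current state-action pair.

By induction, a block of level $j$ has optimal value 1 for type 1 and $1-2^{-j}$ for type 0. Nonzero stakes occur only at hidden times, so there are at most $k$ per episode.

## 5 Discussion and Conclusion

**Concentration of stakes** decides the cost of delay. Password and Inspection both have total stake at most one. With resets, the first needs exponentially many rollouts, while the second falls under Theorems 3 and 4.

**Limitations.** These are complexity results, and we report no experiments. The constants $C$ are very large, and the factor 24 in the exponents is not optimized. The plurality vote may be expensive to compute. Theorem 2 concerns planning, and we do not claim that the exponent must also grow for learning.

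**Conclusion.** The exponential advantage that RUDDER sought from key events can be obtained in every MDP with a summable profile, provided resets are available. In general it is lost at the harmonic profile, and it is lost without resets.

The references are in Appendix A4.

# Appendix

## A1 Lower Bounds

### A1.1 Diffuse Stakes and Missing Resets

*Proof of Theorem 1.* By Hoeffding's inequality, a Hamming ball of radius $T/4$ contains at most $2^Te^{-T/8}$ strings. Greedy selection therefore gives $N_0$ strings with pairwise distance at least $T/4$. Their neighborhoods $\{d<T/8\}$ are disjoint. Let $\Pi$ consist of the policies that play these strings, and draw $z$ uniformly among them. The *null task* has the same nonterminal states and a Bernoulli$(7/8)$ return regardless of the actions.

For (I), use Password. Count one test episode of the returned policy as a further rollout, so there are at most $N_0/4$ rollouts. Each produces one complete action string. We can couple the run with a run on the null task until a string enters the neighborhood of $z$. The null run is independent of $z$, so this happens with probability at most $1/4$. The expected test return is therefore at most $\frac78+\frac18\cdot\frac14$.

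For (II), use Inspection with a uniformly random map. A label repeats with probability at most $(N_0/4)^2/(2N_0^2)=1/32$. For a new label, the inspected step is uniform and independent of the actions. Exactly $\min(d,T/8)$ choices of this step give return 0. Hence, until a label repeats, the returns have the same law as in Password.

In both settings the expected test return is at most $15/16$, while $v^*(s_0)=1$. Moreover, the run is within total variation $9/32<1/3$ of the null run, whose optimal value is $7/8$. A planner cannot be within $1/20$ of the truth with probability $2/3$ in both cases. ∎

### A1.2 One Logarithm per Key Decision

*Proof of Theorem 2.* Use Skill or Luck, with the root type, hidden times, secret actions, and secret halves independent and uniform. Let $r=\lfloor\frac12\log_2h\rfloor$, and let the budget be $n<r^k$. A planner of the stated accuracy identifies the root type.

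As the label set grows, the run approaches in total variation an idealized run. In this run, labels never repeat and the lucky transitions are independent fair coins. It suffices to show that the root type is then identified with probability $\frac12+o(1)$ as $h\to\infty$.

Call a block of positive level *opened* once a rollout starts inside it at its hidden time. Call a terminal block opened once it is reached. The first passage through a state at a hidden time produces a fair bit, whatever the type of the block. A second passage requires opening the block. We can thus generate the run by giving every block, indexed by level and order of creation, a hidden time and a list of fair bits. The type of a block is consulted only after that block has been opened.

Fix one index of positive level, with block $\mathcal B$. Condition on all randomness except the hidden time and the bits of $\mathcal B$. The run depends on these only through the types of the opened children of $\mathcal B$. While fewer than $r$ children have been opened, the run is therefore determined by a string of $r-1$ bits.

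Each such string leads to at most $n$ starting times. Together they form a set of at most $n2^{r-1}$ times, which does not depend on the hidden time of $\mathcal B$. So $\mathcal B$ is opened before $r$ of its children with probability at most $n2^{r-1}/h$.

There are at most $kn$ indices. With probability at least $1-kr^{2k}/\sqrt h=1-o(1)$, every opened block of positive level therefore has at least $r$ opened children. On this event, opening the root requires $r^k>n$ terminal blocks, which is impossible. A run that never opens the root is the same for both root types. ∎

## A2 Sampling the Jumps of a Value Function

Fix a policy and a starting state. Write the episode as nodes $x_0,\dots,x_N$ with $N=2^L$. States have even times and pairs have odd times, and the terminal state is repeated as padding.

**Lemma A1.** *(I) If $W_t$ is a supermartingale in $[0,1]$, then $\sum_i\mathrm E(W_{t_{i+1}}-W_{t_i})^2\le1$ for all fixed times $t_0<t_1<\cdots$.*

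*(II) A nonnegative supermartingale $U_t$ with $U_0\le c$ stays below $U_0+\Delta$ with probability at least $\Delta/(c+\Delta)$.*

*Proof.* For (I), $U=1-W$ is a nonnegative submartingale. Thus $\mathrm E(U_b-U_a)^2\le\mathrm EU_b^2-\mathrm EU_a^2$ for $a<b$, and the right side telescopes. For (II), the maximal inequality bounds the probability of reaching $U_0+\Delta$ by $U_0/(U_0+\Delta)$. ∎

**Definition A1.** Let $\Delta\in(0,1]$. A function $W$ from nodes to $[0,1]$ is a *$(\Delta,p)$-guide* if $W(x_t)$ is a supermartingale and, from every node $x$, each of the following has probability at least $p$:

- $W\ge W(x)-\Delta$ at all later nodes;
- $W\le W(x)+\Delta$ at all later nodes.

A *mark* is a random estimate $m(x)$ with $|m(x)-W(x)|\le\Delta/4$. The *jump* of a pair is $|W(s,a)-W(s)|$. We set $M=4/\Delta^2$.

**Lemma A2.** *Let $W$ be a $(\Delta,p)$-guide and $\varepsilon\in(0,1)$. From at most $C(\Delta,p,\varepsilon)L^{23}$ rollouts and marks, one can construct a finitely supported random measure $\mu$ on pairs with jump at least $6\Delta$. Its expected mass is at most $M$. For every fixed $f$ with values in $[0,1]$ that vanishes on pairs with jump below $8\Delta$,*
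$$\mathrm E\Big(\mu f-\mathrm E\sum_tf(s_t,a_t)\Big)^2\le\varepsilon^2 .$$

*Proof.* Every generated node has its own mark, drawn independently given the node and computed only when inspected. A *history* is a marked path up to some time. We apply $W$, $m$, and $f$ to its last node, with $f=0$ on states. Write $P(z\mid y)$ for the probability that history $y$ extends to $z$. Set
$$n=\lceil8M^2L^3/(p\varepsilon)\rceil,\qquad B=nLM,\qquad R=\lceil16LB^4/\varepsilon^2\rceil .$$

**Step 1: One search.** For $0<t<N$, let $\ell(t)$ be the largest power of two dividing $t$, and set $\ell(0)=N$. The *predecessor* of $t$ is $t-\ell(t)$. The *lineage* of $t$ consists of $t$ and its iterated predecessors, and it reaches 0 in at most $L$ steps. The times whose lineage contains $a$ form the *window* $[a,a+\ell(a))$.

A search from a history $y$ at time $a$ draws a fair sign $\sigma$ and one continuation. Call a node $x$

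- *near* if $\sigma(m(x)-m(y))<\Delta$, and
- *far* if $\sigma(m(x)-m(y))\ge2\Delta$.

The search stops at once unless the node at time $a+\ell(a)$ is far. Otherwise it starts with the interval $[a,a+\ell(a)]$. While the interval has length at least two, it *probes* the midpoint. It keeps the left half if the midpoint is far, keeps the right half if it is near, and stops otherwise.

Thus a time $t>a$ in the window is probed exactly if two conditions hold:

(a) all members of its lineage strictly between $a$ and $t$ are near;

(b) the right endpoints of all dyadic intervals that contain $[t-\ell(t),t+\ell(t)]$ and lie in $[a,a+\ell(a)]$ are far.

The endpoints in (b) are at times at least $t+\ell(t)$. For a history $z$ at time $t$, let $\psi_y(z)$ be the probability that $t$ is probed, given $z$. Define
$$\phi_y(z)=1-(1-\psi_y(z))^n .$$

**Step 2: Anchors.** For the analysis, we select random *anchors* on a marked episode. Time 0 is an anchor. Going forward in time, a history $z$ becomes an anchor with probability $\phi_y(z)$, where $y$ is the last earlier anchor in its lineage. Each decision uses a fresh coin.

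For $y$ strictly earlier in the lineage of $z$, define
$$K(y,z)=P(z\mid y)\,\phi_y(z)\prod_{z'}\big(1-\phi_y(z')\big),$$
where $z'$ runs over the lineage strictly between $y$ and $z$. Set $K(y,z)=0$ otherwise. Then $\sum_{g\ge1}K^g(y,z)$ equals $P(z\mid y)$ times the probability that $z$ is an anchor, given $z$ and that $y$ is an anchor. In particular,
$$\sum_{g\ge1}K^g(y,z)\le P(z\mid y). \tag{A1}$$

A probed time is the midpoint of an interval with one near and one far endpoint. Across this interval, $W$ changes by more than $\Delta/2$. So, whichever anchor precedes $z$, its chance of becoming an anchor is at most
$$n\,\Pr\big[\,|W(x_{t+\ell(t)})-W(x_{t-\ell(t)})|>\Delta/2\;\big|\;z\,\big].$$
By Lemma A1(I), each of the $L$ dyadic lengths has at most $M$ such intervals in expectation. Hence, for every $y$,
$$\sum_{g\ge1}K^g\mathbf 1(y)\le B. \tag{A2}$$

**Step 3: Almost all large jumps are anchors.** Call a history *steep* if its value of $W$ differs from that of its predecessor by at least $\Delta/(2L)$. Applying Lemma A1(I) to each value of $\ell$ shows that an episode has at most $ML^3$ steep histories in expectation.

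Suppose $t$ is odd and $x_t$ has jump at least $8\Delta$ but is not an anchor. Let $y$ be the last anchor in its lineage. Both $t-1$ and $t$ belong to this lineage. One of these two nodes, say $x'$, satisfies
$$\sigma(W(x')-m(y))\ge4\Delta$$
for some sign $\sigma$. This node comes strictly after $y$ and is not near for $\sigma$.

Let $z^*$ be the first member of the lineage after $y$ that is not near for $\sigma$. From $y$ to $z^*$, the guide changes by at least $\Delta/2$. So some member $z$, after $y$ and no later than $z^*$, is steep. We charge the missed jump to $z$. This $z$ is not an anchor, it satisfies (a) for $\sigma$, and its window contains $x'$ and $x_t$.

Now condition on a steep history $z$ and on the earlier anchor decisions, which determine $y$. Consider the event that, within the window of $z$, the path reaches $\sigma(W-m(y))\ge4\Delta$ for some sign $\sigma$ for which $z$ satisfies (a). Let $q$ be its probability.

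Every jump charged to $z$ occurs at or after the first such hitting time. The expected number of these jumps is at most $q(1+M)\le2Mq$.

From that hitting time on, $\sigma(W-m(y))$ stays at least $3\Delta$ with probability at least $p$. In that case (b) holds. Since the search draws this sign with probability $1/2$, we have $\psi_y(z)\ge pq/2$.

The anchor coin of $z$ is independent of the future path. Using $u(1-u)^n\le1/n$, the expected charge to $z$ is at most
$$2Mq\,(1-pq/2)^n\le\frac{4M}{pn}.$$
Summing over steep histories and using (A1) gives
$$0\le\mathrm E\sum_tf(s_t,a_t)-\sum_{g\ge1}K^gf(x_0)\le\frac{4M^2L^3}{pn}\le\frac\varepsilon2. \tag{A3}$$

**Step 4: An unbiased sample of $K$.** Run one search from $y$. For each probed $z$, perform $n$ independent trials. A trial keeps the history $z$, draws a new sign and continuation, and succeeds if (a) and (b) hold. Let $J_z$ be the index of the first success, with $J_z=\infty$ if there is none. Give $z$ the weight
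$$\min(J_z,n)\prod_{z'}\mathbf 1\{J_{z'}=\infty\},$$
where $z'$ runs over the lineage strictly between $y$ and $z$. All these $z'$ were probed.

Given the search, the variables $J$ are independent, and
$$\mathrm E\min(J_z,n)=\phi_y(z)/\psi_y(z),\qquad \Pr[J_{z'}=\infty]=1-\phi_y(z').$$
The history $z$ is generated and probed with probability $P(z\mid y)\psi_y(z)$. Hence the resulting measure $\hat K(y,\cdot)$ has expectation $K(y,\cdot)$. Its mass is at most $nL$, and it costs $O(nL^2)$ rollouts and marks.

**Step 5: Resampling.** Let $\mu_0$ be the unit mass at $x_0$. Given $\mu_g$ with mass $Z_g$, draw $y_1,\dots,y_R$ independently from $\mu_g/Z_g$ and set
$$\mu_{g+1}=\frac{Z_g}R\sum_{i=1}^R\hat K(y_i,\cdot).$$
If $Z_g=0$, set $\mu_{g+1}=0$. The errors $\xi_g=\mu_{g+1}-\mu_gK$ are martingale differences, and for bounded $F$,
$$\mathrm E(\xi_gF)^2\le\mathrm EZ_g^2\,(nL\|F\|_\infty)^2/R. \tag{A4}$$

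We have $Z_g=K^g\mathbf 1(x_0)+\sum_{i<g}\xi_iK^{g-1-i}\mathbf 1$. By (A2), (A4), and induction on $g\le L$,
$$\mathrm EZ_g^2\le B^2+L\cdot2B^2\cdot B^4/R\le2B^2 .$$

Let $F=\sum_{i\ge0}K^if$. By (A1) and Lemma A1(I), $F\le1+M\le2M$. Since $\mu_LK=0$, telescoping gives
$$\sum_{g=1}^L\mu_gf-\sum_{g\ge1}K^gf(x_0)=\sum_{g<L}\xi_gF .$$
The right side has mean zero and variance at most $8LB^4/R\le\varepsilon^2/2$. Together with (A3), this proves the error bound for $\sum_{g\ge1}\mu_g$.

Finally, let $\mu$ be the restriction of $\sum_{g\ge1}\mu_g$ to odd times with $|m(x_t)-m(x_{t-1})|\ge7\Delta$, keeping only the last node. This retains all jumps of at least $8\Delta$ and none below $6\Delta$. The mass bound follows from (A1) and Lemma A1(I). The total cost is $O(LR\cdot nL^2)\le CL^{23}$. ∎

In applications, an estimate of $W$ is inaccurate with a small probability. We couple it with a mark whose law is that of the estimate conditioned on being accurate. The two runs agree unless some estimate fails, and a union bound controls this event.

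## A3 Planning and Learning

### A3.1 Estimating Optimal Values

Let $k\ge1$ and $\varepsilon<1$, and set $\delta=\varepsilon/(2k)$ and $v_0=v^\rho$. For $j\ge1$, let $v_j$ equal $Y$ at terminal states and
$$v_j(s,a)=\mathrm E[v_j(s')\mid s,a],\qquad v_j(s)=\max\Big\{\sum_a\rho(a\mid s)v_j(s,a),\ \max_av_{j-1}(s,a)-\delta\Big\}. \tag{A5}$$
By backward induction, $v_j$ is the best value with at most $j$ overrides at fee $\delta$. Hence
$$0\le v_{j-1}\le v_j\le1,\qquad V_k-\varepsilon/2\le v_k\le V_k. \tag{A6}$$

**Lemma A3.** *For $j\le k$ and $\Delta\in(0,1]$, the function $v_j$ is a $(\Delta,\lambda^k\Delta/2)$-guide under $\rho$.*

*Proof.* By (A5), $v_j$ is a supermartingale. Lemma A1(II) gives the second event of Definition A1.

For the first event, follow an optimal overriding rule from $x$, and let $i_t$ be its remaining budget. Then $U_t=v_{i_t}(x_t)$ is a submartingale in $[0,1]$ with $U_0=v_j(x)$ and $U_t\le v_j(x_t)$. By Lemma A1(II) applied to $1-U$, it stays above $v_j(x)-\Delta$ with probability at least $\Delta/2$. Every path is at least $\lambda^k$ times as likely under $\rho$ as under this rule. ∎

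Fix $j\ge1$ and write $W=v_{j-1}$. For nonterminal $s$, define
$$d(s)=\max_aW(s,a)-\min_aW(s,a),\qquad o(s)=\max_aW(s,a)-\delta-v_0(s).$$
Let $\chi(s)$ be $2d(s)/\delta-1$ clipped to $[0,1]$. Put $D=16/(\lambda\delta^2)$ and $\theta=1/(32D^2)$. Recall that $Gc(x)=\mathrm E_\rho[\sum_tc(s_t)\mid x]$, where the sum includes $x$ if it is a nonterminal state. Starting from $c_0=0$, we iterate
$$c_{i+1}(s)=\operatorname{clip}_{[0,\chi(s)]}\Big(c_i(s)+\theta\big(o(s)-Gc_i(s)\big)\Big). \tag{A7}$$

**Lemma A4.** *At every node $x$,*
$$|v_j(x)-v_0(x)-Gc_i(x)|\le2\sqrt D\,(1-\theta/2)^{i/2}.$$

*Proof.* **Fixed point.** Let $c^*(s)=v_j(s)-\sum_a\rho(a\mid s)v_j(s,a)\in[0,1]$. Telescoping gives $Gc^*=v_j-v_0$, which is (2). By (A5), $Gc^*\ge o$. If $c^*(s)>0$, then $Gc^*(s)=o(s)$ and
$$\max_aW(s,a)-\delta>\sum_a\rho(a\mid s)v_j(s,a)\ge\min_aW(s,a),$$
so $\chi(s)=1$. Therefore $c^*$ is a fixed point of (A7).

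**Sparsity.** All $c_i$ and $c^*$ vanish outside $\mathcal E=\{s:d(s)>\delta/2\}$. At each state of $\mathcal E$, some action has jump above $\delta/4$, and this action has probability at least $\lambda$. Lemma A1(I) gives $G\mathbf 1_{\mathcal E}\le D$ at every node.

**Two inequalities.** Fix $x$. For functions on $\mathcal E$, extended by zero, define
$$\langle e,e'\rangle=\mathrm E_\rho\Big[\sum_{t:\,s_t\in\mathcal E}e(s_t)e'(s_t)\;\Big|\;x\Big].$$
The tower property gives
$$\langle e,Ge\rangle=\mathrm E\sum_{u\le t}e(s_u)e(s_t)=\tfrac12\|e\|^2+\tfrac12\mathrm E\Big(\sum_te(s_t)\Big)^2\ge\tfrac12\|e\|^2. \tag{A8}$$

Let $S_t=\sum_{u\le t}|e(s_u)|$, with final value $S$. Exchanging the order of summation gives
$$\mathrm E\sum_t\mathbf 1_{\mathcal E}(s_t)S_t^2=\mathrm E\sum_u(S_u^2-S_{u-1}^2)\,G\mathbf 1_{\mathcal E}(s_u)\le D\,\mathrm ES^2 .$$
Since $S^2\le2\sum_tS_t|e(s_t)|$, the Cauchy–Schwarz inequality yields $\mathrm ES^2\le2\sqrt{D\,\mathrm ES^2}\,\|e\|$. This is the Hardy-type bound
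$$\mathrm ES^2\le4D\|e\|^2. \tag{A9}$$
With $S'$ the corresponding sum for $e'$, we get $|\langle e',Ge\rangle|\le\mathrm E[S'S]\le4D\|e'\|\|e\|$. Hence $\|Ge\|\le4D\|e\|$.

**Contraction.** Let $e_i=c_i-c^*$. Clipping is nonexpansive, so (A8) and the last bound give
$$\|e_{i+1}\|^2\le\|e_i-\theta Ge_i\|^2\le(1-\theta+16D^2\theta^2)\|e_i\|^2=(1-\theta/2)\|e_i\|^2 .$$
Also $\|e_0\|^2\le Gc^*(x)\le1$. Finally, (A9) gives $|Ge_i(x)|\le2\sqrt D\|e_i\|$. ∎

*Proof of Theorem 3.* Say that a function has *order $r$* if, for every $\eta>0$, it can be estimated at any given node within $\eta$, with probability $3/4$, from at most $CL^r$ rollouts. Here $C$ must not depend on the MDP, the node, or $T$. Taking medians reduces the failure probability to $\beta$ at a factor $O(\ln(2/\beta))$. A Lipschitz function of boundedly many quantities of order $r$ has order $r$. Note that $A\le1/\lambda$.

We show that $v_j$ has order $24j$. Averaging returns shows this for $j=0$, which also covers $k=0$. Suppose it holds for $W=v_{j-1}$.

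*Claim: if $c_i$ has order $24j$, then so has $Gc_i$.* Set
$$b(s,a)=\big(|W(s,a)-W(s)|-\delta/8\big)^+,\qquad \bar b(s)=\sum_a\rho(a\mid s)b(s,a),\qquad b_0=\lambda\delta/8 .$$
On $\mathcal E$ we have $\bar b\ge b_0$. Define
$$f(s,a)=\frac{b_0\,c_i(s)\,b(s,a)}{\max(\bar b(s),b_0)}\in[0,1].$$
This function has order $24j$ and vanishes on jumps below $\delta/8$. It satisfies $\sum_a\rho(a\mid s)f(s,a)=b_0c_i(s)$. So its expected sum from a state $s$ is $b_0Gc_i(s)$.

Apply Lemmas A2 and A3 with $\Delta=\delta/64$. Making all $CL^{23}$ marks accurate with probability $0.99$ costs at most
$$C'L^{23}\cdot L^{24(j-1)}\ln(2L)\le C''L^{24j}$$
rollouts. By Markov's inequality, with probability at least $0.9$ the measure $\mu$ has mass at most $20M$ and $\mu f$ has any prescribed constant accuracy.

To evaluate $\mu f$, draw points from the normalized measure, estimate $f$ at each, and multiply the average by the mass. The mass is bounded, so the number of points and the accuracy needed at each are independent of $T$. This costs $CL^{24j}$ rollouts and proves the claim at states. At a pair, average the estimates at a constant number of sampled successor states.

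The functions $o$ and $\chi$ have order $24(j-1)$. By the claim and (A7), every $c_i$ and every $Gc_i$ has order $24j$, with a constant that depends on $i$. By Lemma A4, the number of iterations needed for accuracy $\eta$ depends only on $\eta,\lambda,\delta$. Thus $v_j$ has order $24j$. Estimating $v_k$ within $\varepsilon/2$ and using (A6) proves the first statement.

For the second statement, $V_k\le v^*$ is clear. Under every policy, telescoping gives
$$v^*(x)-\mathrm E[Y\mid x]=\mathrm E\Big[\sum_t\big(v^*(s_t)-v^*(s_t,a_t)\big)\;\Big|\;x\Big], \tag{A10}$$
where the sum runs over the decisions still to be made. We call its terms *losses*. The loss at $s_t$ lies in $[0,\kappa(s_t)]$.

Override with an optimal action whenever $\kappa(s)>w_{k+1}$. This happens at most $k$ times per episode. By (1), the remaining losses sum to at most $\tau_k$. Hence $V_k\ge v^*-\tau_k$. ∎

### A3.2 Learning a Policy

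*Proof of Theorem 4.* Choose $\gamma,\Delta\in(0,1]$ and $k\ge1$ such that
$$\gamma\sum_jw_j\le\frac\varepsilon4,\qquad\sum_j\min(w_j,8\Delta)\le\frac\varepsilon4,\qquad\tau_k\le\frac\Delta8 .$$
Theorem 3, with the uniform base policy and accuracy $\Delta/8$, supplies marks for $v^*$.

We maintain a set of remaining policies, initially $\Pi$. In each round, $\pi$ is their statewise plurality vote. The policy $\pi_\gamma$ takes a uniform action with probability $\gamma$ and otherwise follows $\pi$.

**The optimal value is a guide.** Under $\pi_\gamma$, the function $v^*$ is a supermartingale. Lemma A1(II) gives the second event of Definition A1.

For the first event, act optimally whenever $\kappa(s)>w_{k+1}$ and follow $\pi_\gamma$ elsewhere. Let $U_t$ be $v^*(x_t)$ plus the losses incurred since the starting node $x$. These losses total at most $\tau_k\le\Delta/8$, and $U$ is a martingale in $[0,2]$. By Lemma A1(II) applied to $2-U$, it stays above $U_0-\Delta/2$ with probability at least $\Delta/5$. On this event, $v^*$ stays above $v^*(x)-\Delta$. Comparing path probabilities shows that $v^*$ is a $(\Delta,p)$-guide under $\pi_\gamma$, with $p=(\gamma/A)^k\Delta/5$.

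**A poor policy reveals a mistake.** Suppose that $\pi_\gamma$ is not $\varepsilon$-optimal. In (A10), steps with $a_t\ne\pi(s_t)$ contribute at most $\gamma\sum_jw_j\le\varepsilon/4$. Steps with loss below $8\Delta$ contribute at most $\sum_j\min(w_j,8\Delta)\le\varepsilon/4$.

Let $f$ indicate the pairs $(s,\pi(s))$ with loss at least $8\Delta$. Losses are at most one, so $\mathrm E\sum_tf(s_t,a_t)>\varepsilon/2$. Apply Lemma A2 with accuracy $\varepsilon/8$. With probability at least $15/16$, we have $\mu f>0$, so the support of $\mu$ contains a pair $(s,\pi(s))$.

**Elimination.** Run the sampler $O(\ln(2A\Lambda/\beta))$ times per round. If no run yields a pair $(s,\pi(s))$, return $\pi_\gamma$. Otherwise take one such pair and remove every remaining policy that chooses $\pi(s)$ at $s$.

With accurate marks, the pair has loss at least $6\Delta>0$, so the optimal policy is kept. At least a fraction $1/A$ of the remaining policies is removed. There are thus at most $A\Lambda$ rounds. By a union bound, the probability of returning a policy that is not $\varepsilon$-optimal is at most $\beta/2$.

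We stop after $A\Lambda$ rounds in any case. The samplers then use at most $CL^{23}\Lambda\ln(2\Lambda/\beta)$ rollouts and marks. Making all marks accurate with probability $1-\beta/2$ costs at most $CL^{24k+1}\ln(2\Lambda/\beta)$ rollouts per mark. Multiplying gives the stated bound. ∎

## A4 References

[1] M. Abdin et al. Phi-4 technical report. arXiv:2412.08905, 2024.

[2] J. A. Arjona-Medina, M. Gillhofer, M. Widrich, T. Unterthiner, and S. Hochreiter. RUDDER: Return decomposition for delayed rewards. arXiv:1806.07857, 2018.

[3] A. Bensoussan and J.-L. Lions. *Impulse Control and Quasi-Variational Inequalities*. Gauthier-Villars, 1984.

[4] T. Cazenave. Nested Monte-Carlo search. In *IJCAI*, 2009.

[5] Y. Chen and D. A. Goldberg. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.

[6] P. Del Moral. *Feynman-Kac Formulae*. Springer, 2004.

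[7] J.-B. Grill, M. Valko, and R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *NeurIPS*, 2016.

[8] W. D. Harvey and M. L. Ginsberg. Limited discrepancy search. In *IJCAI*, 1995.

[9] M. Ielanskyi, K. Schweighofer, L. Aichberger, and S. Hochreiter. RREDCoT: Segment-level reward redistribution for reasoning models. arXiv:2606.06475, 2026.

[10] N. Jiang, S. Singh, and A. Tewari. On structural properties of MDPs that bound loss due to shallow planning. In *IJCAI*, 2016.

[11] A. Kazemnejad et al. VinePPO. arXiv:2410.01679, 2024.

[12] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49:193–208, 2002.

[13] L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *ECML*, 2006.

[14] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

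[15] C. Laidlaw, S. Russell, and A. Dragan. Bridging RL theory and practice with the effective horizon. In *NeurIPS*, 2023.

[16] J.-L. Lions and G. Stampacchia. Variational inequalities. *Communications on Pure and Applied Mathematics*, 20:493–519, 1967.

[17] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[18] L. Luo et al. Improve mathematical reasoning in language models by automated process supervision. arXiv:2406.06592, 2024.

[19] Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

[20] A. Samanta et al. Credit assignment with resets in language model reasoning. arXiv:2605.25507, 2026.

[21] R. Wang, S. S. Du, L. F. Yang, and S. M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.

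[22] R. Zhou, Z. Zhang, M. Fazel, and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
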